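# On the fastest possible convergence of minibatch methods for least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bollapragada, Chen and Ward proved that heavy ball momentum keeps its accelerated rate on least squares problems when its gradients come from large enough random minibatches. We ask how much can be gained if the update rule is arbitrary and each batch may be chosen after inspecting the whole residual. For Gaussian systems in the proportional limit we find the exact answer. At every batch fraction and every iteration count, the smallest error of any algorithm is given by a scalar recursion. It is attained by selecting the rows with the largest residuals and orthogonalizing the resulting gradients. As the condition number grows, random batches save no row products over full-batch heavy ball momentum, while adaptive batches save a factor of exactly six. The proof identifies the residual of any algorithm with the error made in tracking a Brownian motion by sparse corrections.

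## 1 Introduction

Momentum reduces the number of iterations of a gradient method, and minibatching reduces the cost of each one. Their interaction is easiest to study on a consistent least squares problem

$$
\min_{x\in\mathbb R^d}\ \tfrac12\|Ax-b\|^2,\qquad b=Ax^*,
$$

where $A\in\mathbb R^{n\times d}$ has rows $a_i^{\mathsf T}$. Let $\kappa$ and $\bar\kappa$ be the largest and the average eigenvalue of $A^{\mathsf T}A$, each divided by the smallest. Heavy ball momentum (HBM; Polyak, 1964) needs about $\sqrt\kappa$ iterations, each using all $n$ rows. Its minibatch version draws a list $S_k$ of $B$ independent indices with probabilities $p_i$ and sets

$$
x_{k+1}=x_k-\frac{\alpha}{B}\sum_{i\in S_k}\frac{a_i^{\mathsf T}x_k-b_i}{p_i}\,a_i+\beta(x_k-x_{k-1}).\tag{Minibatch-HBM}
$$

Bollapragada et al. (2022) showed that $B\gtrsim d\log(d)\,\bar\kappa\sqrt\kappa$ suffices for the rate $1-1/\sqrt\kappa$ when $p_i\gtrsim\|a_i\|^2/\|A\|_{\mathsf F}^2$. Such a result can be improved by a sharper analysis, a better update rule, or a better choice of batches. We determine the limit of all three together.

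A *minibatch algorithm* knows $b$ and reaches $A$ through two kinds of products, used in any order.

- A *forward product* $v\mapsto Av$ is free.
- A *batch product* $u\mapsto A^{\mathsf T}u=\sum_{i\in S}u_ia_i$, where $S$ is the support of $u$, counts as one iteration and $|S|$ row products.

The queries and the output $\hat x$ are arbitrary measurable functions of earlier answers and a random seed. Memory and computation are unlimited.

We treat random and adaptive batches together. A *$(\phi,\theta)$-algorithm*, where $0<\phi\le\theta\le1$, is shown a fresh *pool* $\Omega_j$ for iteration $j$ once the previous iteration is complete. The pool contains each row independently with probability $\theta$. The batch must satisfy $S_j\subseteq\Omega_j$ and $|S_j|\le B=\lfloor\phi n\rfloor$. Thus $\theta=\phi$ describes random batches and $\theta=1$ describes unrestricted choice.

**Assumption 1.1.** The entries of $A$ are independent standard Gaussians, $x^*$ is independent and uniform on the unit sphere, and $n,d\to\infty$ with $d/n\to\beta\in(0,1)$. An algorithm makes at most $K=o(d)$ products of both kinds in total.

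**Remark 1.2.** Here $\kappa\to(1+\sqrt\beta)^2/(1-\sqrt\beta)^2$ and $\bar\kappa\to(1-\sqrt\beta)^{-2}$ (Bai and Yin, 1993). So $\beta$ is Polyak's momentum parameter, which is also the asymptotic factor by which HBM contracts the squared error. Some cap on $K$ is needed, since $d$ forward products reveal $A$.

Minibatch-HBM with uniform sampling is covered by $\theta=\phi$. Its $B$ draws contain about $(1-e^{-\phi})n<\phi n$ distinct rows, so with high probability they can be simulated inside the pool. Exact row norms and block projections are not primitives of the model.

The method that turns out to be optimal has no step size or momentum parameter. It starts from $x_0=0$. At iteration $j$, let $u_j$ keep the $B$ entries of $b-Ax_j$ in $\Omega_j$ that are largest in magnitude (all of them if $|\Omega_j|<B$), and be zero elsewhere. Let $w_j$ be the component of $A^{\mathsf T}u_j$ orthogonal to $w_0,\dots,w_{j-1}$, and set

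$$
x_{j+1}=x_j+\frac{\|u_j\|^2}{\|w_j\|^2}\,w_j.\tag{Top-B}
$$

### 1.1 Contributions

An informal summary of our results follows. The precise versions are Theorems 3.3 and 3.5.

**Theorem 1.3.** *Under Assumption 1.1, for every $\phi$, $\theta$ and $k$, no $(\phi,\theta)$-algorithm has asymptotically smaller error after $k$ iterations than Top-B. With unrestricted batches, the best possible squared error after $R$ row products decays like $\exp(-\omega R/d)$, where $\omega>0$ solves*

$$
\sum_{l\ge1}\frac{\omega^{l-1}}{l\,(2l-1)!!}=1+\frac\omega6+\frac{\omega^2}{45}+\cdots=\frac1\beta .\tag{1.1}
$$

*As $\kappa\to\infty$, this exponent is six times that of full-batch HBM.*

**Remark 1.4.** The lower bounds also limit worst-case guarantees. In the parameters of Bollapragada et al. (2022), and for large $\bar\kappa$, no minibatch algorithm can guarantee the rate $1-1/\sqrt\kappa$ with batches smaller than about $\frac16d\sqrt{\bar\kappa/\kappa}$ (Corollary 3.7). Our matching upper bounds are for Gaussian systems only.

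### 1.2 Literature Review

Table 1 compares our exponents with the classical ones.

| Method | exponent $\gamma$ | as $\kappa\to\infty$ | reference |
|---|---|---|---|
| Randomized Kaczmarz (guarantee) | $(1-\sqrt\beta)^2$ | $4/\kappa$ | Strohmer and Vershynin (2009) |
| Full-batch HBM | $\beta\log(1/\beta)$ | $4/\sqrt\kappa$ | Polyak (1964) |
| Best algorithm, random batches | $1-\beta$ | $4/\sqrt\kappa$ | Theorem 3.3 |
| Best algorithm, adaptive batches | $\omega$ | $24/\sqrt\kappa$ | Theorem 3.5 |

*Table 1. Squared error $e^{-\gamma R/d}$ after $R$ row products on Gaussian systems. The last two exponents are suprema over the batch fraction.*

**Minibatch momentum.** Lee et al. (2022) obtain acceleration at batch size of order $d\bar\kappa/\sqrt\kappa$ for orthogonally invariant data. Morwani et al. (2026) show that HBM needs this order for Gaussian covariates. For general matrices, Garg and Dereziński (2026) prove an iteration bound of order $d\bar\kappa/B+\sqrt{d\bar\kappa}$, up to logarithms, and Dang et al. (2024) give examples of divergence at small batch sizes. These results concern particular update rules with random batches.

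**Lower bounds for general algorithms.** Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026) bound the number of matrix-vector products, charging the same for sparse and dense vectors. Lower bounds for coordinate and finite-sum methods (Lee and Sidford, 2013; Arjevani and Shamir, 2016; Woodworth and Srebro, 2016) hold up to constants, in models that do not supply the residual for free.

The closest exact result is that of Celentano et al. (2020), who prove that message passing is optimal among general first-order methods for Gaussian designs. This corresponds to our full-batch case $\phi=1$. Lemma 2.1 below uses the conditioning technique of that literature (Bayati and Montanari, 2011; Bolthausen, 2014), where Brownian descriptions of the iterates also appear (Montanari, 2019).

**Greedy row selection.** Choosing the most violated equation goes back to Motzkin and Schoenberg (1954), and doing so within a random pool to De Loera et al. (2017). Haddock and Needell (2019) find a logarithmic gain on Gaussian systems. Orthogonalizing against all earlier directions is also a known device; see Brust and Saunders (2023). We know of no earlier proof that a selection rule is exactly optimal among all algorithms.

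**Event-triggered sampling.** Åström and Bernhardsson (2002) computed the benefit of resetting a scalar diffusion at a threshold, and the constant six appears in their Brownian calculation. Threshold rules are known to be optimal in scalar remote estimation (Lipsa and Martins, 2011; Sun et al., 2020). What we add is the reduction from linear systems to tracking, and a tracking bound for adaptively built subspaces. Our comparison of distribution functions resembles the barrier method of De Masi et al. (2019).

### 1.3 Notation

Norms are Euclidean. For a subspace $Q$, the projector onto $Q^\perp$ is $\Pi_Q^\perp$. The vectors supported on an index set $I$ form the subspace $\mathbb R^I$. "With high probability" means with probability tending to one, and $o_P$ refers to convergence in probability.

## 2 Preliminaries

### 2.1 The scalar recursion

Let $W$ be a standard Brownian motion and let $\iota_0,\iota_1,\dots$ be independent Bernoulli($\theta$) variables. Put $\tau_0=1$ and $X_0=W(1)$. Choose $c_j\ge0$ with $\theta\,\mathbb P(|X_j|>c_j)=\phi$, and set

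$$
\begin{aligned}
U_j&=\iota_jX_j\mathbf 1\{|X_j|>c_j\},\qquad \tau_{j+1}=\tau_j+\beta^{-1}\,\mathbb EU_j^2,\\
X_{j+1}&=X_j-U_j+W(\tau_{j+1})-W(\tau_j).
\end{aligned}\tag{2.1}
$$

This is a Brownian motion whose largest values are reset to zero at the times $\tau_j$. Each $X_j$ has a positive density, so $c_j$ is unique and $\mathbb EU_j^2>0$. Since $\mathbb E(X_j-U_j)^2=\mathbb EX_j^2-\mathbb EU_j^2$, induction gives

$$
\mathbb EX_j^2=L(\tau_j),\qquad\text{where}\quad L(t):=t-\beta(t-1).\tag{2.2}
$$

After a reset the future is symmetric under a change of sign. Hence $\mathbb E\,U_lU_j=0$ for $l<j$.

We also need the recursion in terms of distribution functions. If $|X|$ has distribution function $F$, write

$$
m(F)=\int_0^\infty2x(1-F(x))\,dx=\mathbb EX^2 .
$$

Let $H_hF$ be the distribution function of $|X+\sqrt h\,g|$, where $g$ is an independent standard Gaussian. Define

$$
\psi_\phi(f)=f+\min\{\phi,\ \theta(1-f)\}.
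$$

One step of (2.1) maps $F$ to $H_{\tau_{j+1}-\tau_j}\psi_\phi(F)$.

Both operations preserve approximate order. For $\varepsilon\ge0$,

$$
F\le\tilde F+\varepsilon\quad\Longrightarrow\quad\psi_\phi(F)\le\psi_\phi(\tilde F)+\varepsilon\quad\text{and}\quad H_hF\le H_h\tilde F+\varepsilon.\tag{2.3}
$$

The first claim holds because $\psi_\phi$ is nondecreasing and 1-Lipschitz. For the second, $k_x(s)=\mathbb P(|s+\sqrt h\,g|\le x)$ decreases to zero on $s\ge0$, and $H_hF(x)=\int_0^\infty F(s)\,|k_x'(s)|\,ds$.

### 2.2 The residual as a Brownian motion

We reveal slightly more than the algorithm requests. At each stage we maintain subspaces $Q\subseteq\mathbb R^n$ and $P\subseteq\mathbb R^d$, initially zero, with $A^{\mathsf T}Q\subseteq P$. The *history* consists of $b$, the seed, the pools shown so far, the restriction $A|_P$, and the projection of $x^*$ onto $P$. It determines $A^{\mathsf T}|_Q$, so queries $v\in P$ and $u\in Q$ need no action. Other queries trigger a *step*.

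- For a forward product at $v\notin P$, let $p$ be the unit vector along $\Pi_P^\perp v$, and set $Q'=Q$.
- For a batch product at $u\notin Q$, let $q$ be the unit vector along $\Pi_Q^\perp u$. Reveal $w=\Pi_P^\perp A^{\mathsf T}q$, and set $p=w/\|w\|$ and $Q'=Q+\mathbb Rq$.

In both cases set $P'=P+\mathbb Rp$, and reveal $Ap$ and $\zeta=p^{\mathsf T}x^*$. Define

$$
e=\Pi_P^\perp x^*,\qquad t=\|e\|^{-2},\qquad z=t\,Ae\in Q^\perp .
$$

The *clock* $t$ and the scaled residual $z$ are determined by the history. Initially $t=1$ and $z=b$. We treat the output as one last forward product, so the final clock satisfies

$$
\|\hat x-x^*\|^2\ge1/t_{\rm end}.\tag{2.4}
$$

**Lemma 2.1.** *Condition on the history before a step, and let $r=\dim P^\perp$. The step replaces $(t,z)$ by*

$$
t'=t+h,\qquad z'=\Pi_{Q'}^\perp z+\sqrt h\,g,
$$

*where $g$ is a standard Gaussian vector in $Q'^\perp$, independent of $(w,\zeta)$ and hence of $h$. In a batch step $h=(q^{\mathsf T}z)^2/\chi^2$, where $\chi^2$ is chi-squared with $r-1$ degrees of freedom. In a forward step $w$ is absent and $\mathbb Eh=t/(r-3)$.*

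*Proof.* We carry the following invariant. Given the history, $e$ is uniform on the sphere of radius $t^{-1/2}$ in $P^\perp$, and

$$
A|_{P^\perp}=ze^{\mathsf T}+G .
$$

Here $Ge=0$ and, given $e$, the map $G:P^\perp\cap e^\perp\to Q^\perp$ is standard Gaussian. This holds initially.

In a batch step $w=(q^{\mathsf T}z)e+G^{\mathsf T}q$. So in either kind of step, given $e$, the Gaussian map $G'=\Pi_{Q'}^\perp G$ is independent of $(w,p,\zeta)$. The new error $e'=e-\zeta p$ satisfies $Ae'\in Q'^\perp$ and $e^{\mathsf T}e'=\|e'\|^2$. Therefore

$$
Ae'=\|e'\|^2\,\Pi_{Q'}^\perp z-\zeta\,G'p .
$$

The component of $p$ orthogonal to $e$ has length $\|e'\|/\|e\|$, and $\zeta^2/(\|e\|^2\|e'\|^2)=h$. Dividing by $\|e'\|^2$ gives the formula for $z'$, with $g=\pm(\|e\|/\|e'\|)\,G'p$.

The new history is the old one together with $(w,\zeta,g)$. Given these, $e'$ is uniform on its sphere in $P'^\perp$, by invariance under the rotations of $P^\perp$ that fix $p$. The restriction of $G'$ to $P^\perp\cap\{e,p\}^\perp=P'^\perp\cap e'^\perp$ is independent of $G'p$. This restores the invariant.

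Finally, in a batch step $\|e'\|^2/\|e\|^2=\|G^{\mathsf T}q\|^2/\|w\|^2$, which gives $h=(q^{\mathsf T}z)^2/\|G^{\mathsf T}q\|^2$. In a forward step $h/t=\zeta^2/\|e'\|^2$ is a ratio of independent chi-squared variables with $1$ and $r-1$ degrees of freedom. ∎

We can now generate the history from a standard Brownian motion $Z$ in $\mathbb R^n$. Set $b=Z(1)$. Draw the seed, the pools and each $(w,\zeta)$ using an auxiliary source independent of $Z$, and take

$$
\sqrt h\,g=\Pi_{Q'}^\perp\big(Z(t+h)-Z(t)\big).
$$

If $h=0$, draw $g$ from the auxiliary source. Let $\mathcal F_t$ be generated by that source and by $Z$ up to time $t$. The clock values are stopping times, so by the strong Markov property this history has the correct law.

We use this construction from now on. By induction, $z=\Pi_Q^\perp Z(t)$ after every step. Let $Q(t)$ be the span of the batch vectors submitted at clock values at most $t$. It is $\mathcal F_t$-measurable.

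### 2.3 A lemma from empirical process theory

For $\xi,y\in\mathbb R^n$ and $x\ge0$, let $C_\xi(y,x)=\{i:|\xi_i-y_i|\le x\}$.

**Proposition 2.2.** *Let $Q$ be a fixed subspace of dimension at most $K=o(n)$. There is $\varepsilon_n\to0$, depending only on $K$ and $n$, with the following properties. The suprema are over $y\in Q$ and $x\ge0$.*

*(a) If $\xi$ has independent entries, then $\mathbb E\sup\big||C_\xi(y,x)|-\mathbb E|C_\xi(y,x)|\big|\le\varepsilon_nn$.*

*(b) If $\xi$ is fixed and $\Omega$ is a pool, then $\mathbb E\sup\big||\Omega\setminus C_\xi(y,x)|-\theta(n-|C_\xi(y,x)|)\big|\le\varepsilon_nn$.*

*Proof.* For fixed $\xi$, the set $C_\xi(y,x)$ is determined by two sign patterns, each of $n$ affine functions of at most $K+1$ variables. By Sauer's lemma there are at most $N=(\mathrm en/(K+1))^{2(K+1)}=\mathrm e^{o(n)}$ such sets. Symmetrization and the maximal inequality for $N$ Rademacher sums (Boucheron et al., 2013) bound both expectations by $2\sqrt{2n\log(2N)}$. ∎

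## 3 Main results

The lower bounds come from two opposing estimates. The first says that an algorithm whose clock passes $t$ must have built a subspace close to $Z(t)$.

**Lemma 3.1.** *For every $\delta>0$, uniformly in $t\ge1$,*

$$
\mathbb P\Big(t_{\rm end}>t\ \text{ and }\ \operatorname{dist}(Z(t),Q(t))^2>n\,\big(L(t)+\delta t\big)\Big)\to0 .
$$

*Proof.* Let $D(t)=\|\Pi_{Q(t)}^\perp Z(t)\|^2$. A batch step makes $D$ jump down by $(q^{\mathsf T}z)^2=h\chi^2$. Itô's formula between the jumps gives

$$
D(t)\le\|b\|^2+n(t-1)+M(t)-\sum h\chi^2 ,
$$

where the sum is over batch steps begun by time $t$. The martingale $M$ satisfies $\mathbb EM(t)^2\le4\int_1^t\mathbb E\|Z(s)\|^2ds\le2nt^2$. Also $\|b\|^2=n+o_P(n)$. By a union bound, with high probability every $\chi^2$ is at least $d-o(d)$.

If $t_{\rm end}>t$, the steps begun by time $t$ have total length greater than $t-1$. The forward steps among them have expected total length $O((K+1)t/d)=o(t)$. So $\sum h\chi^2\ge d(t-1)-o_P(nt)$ on this event, and the claim follows. ∎

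The second estimate says that no subspace built from sparse vectors tracks $Z$ better than resetting the largest coordinates.

**Lemma 3.2.** *Fix times $0<\sigma_0<\dots<\sigma_J$. Let $\{0\}=Q_0\subseteq\dots\subseteq Q_{J+1}$ be random subspaces of dimension at most $K$, with $Q_{j+1}$ being $\mathcal F_{\sigma_j}$-measurable. Suppose that*

$$
Q_{j+1}\subseteq Q_j+\mathbb R^{I_j},\qquad I_j\subseteq\Omega_j,\qquad|I_j|\le\phi_jn,
$$

*where $\Omega_j$ is a pool independent of $(Z,Q_j)$ and $\phi_j$ may be random. Let $F_0$ be the distribution function of $|W(\sigma_0)|$, and put $\hat F_j=\psi_{\phi_j}(F_j)$ and $F_{j+1}=H_{\sigma_{j+1}-\sigma_j}\hat F_j$. Then, uniformly over all such families,*

$$
\begin{aligned}
\tfrac1n\operatorname{dist}(Z(\sigma_j),Q_j)^2&\ge m(F_j)-o_P(1),\\
\tfrac1n\operatorname{dist}(Z(\sigma_j),Q_{j+1})^2&\ge m(\hat F_j)-o_P(1).
\end{aligned}
$$

*Proof.* Consider the largest fraction of coordinates that a subspace can fit to within $x$:

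$$
\Phi(\xi,Q;x)=\max_{y\in Q}|C_\xi(y,x)|/n .
$$

We show by induction that, uniformly in $x$,

$$
\Phi(Z(\sigma_j),Q_j;x)\le F_j(x)+o_P(1),\qquad\Phi(Z(\sigma_j),Q_{j+1};x)\le\hat F_j(x)+o_P(1).\tag{3.1}
$$

For $j=0$ the first bound is the Glivenko–Cantelli theorem.

Suppose the first bound holds at $j$. Each $y'\in Q_{j+1}$ agrees outside $I_j$ with some $y\in Q_j$. Write $C=C_{Z(\sigma_j)}(y,x)$. Proposition 2.2(b), applied conditionally on $(Z,Q_j)$, gives

$$
|C_{Z(\sigma_j)}(y',x)|\le|C|+\min\{\phi_jn,\ |\Omega_j\setminus C|\}\le n\,\psi_{\phi_j}(|C|/n)+o_P(n).
$$

The second bound at $j$ now follows from (2.3).

Next condition on $\mathcal F_{\sigma_j}$. For $y\in Q_{j+1}$, let $F_y$ be the empirical distribution function of the numbers $|Z_i(\sigma_j)-y_i|$. The conditional mean of $|C_{Z(\sigma_{j+1})}(y,x)|/n$ is $H_{\sigma_{j+1}-\sigma_j}F_y(x)$. By (2.3) this is at most $F_{j+1}(x)+o_P(1)$, uniformly in $y$ and $x$. Proposition 2.2(a) gives the first bound at $j+1$, which proves (3.1).

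For every $\Lambda>0$ we have

$$
\tfrac1n\operatorname{dist}(\xi,Q)^2\ge\int_0^\Lambda2x\,\big(1-\Phi(\xi,Q;x)\big)\,dx .
$$

All the $F_j$ and $\hat F_j$ lie above the distribution function of $|W(\sigma_J)|$. The parts of $m(F_j)$ and $m(\hat F_j)$ beyond $\Lambda$ are therefore uniformly small for large $\Lambda$, and the lemma follows. ∎

We can now identify the optimal error.

**Theorem 3.3.** *Fix $k\ge1$ and $0<\phi\le\theta\le1$, and let $\tau_k$ be given by (2.1). Under Assumption 1.1:*

*(a) every $(\phi,\theta)$-algorithm with $k$ iterations satisfies $\|\hat x-x^*\|^2\ge1/\tau_k-o_P(1)$;*

*(b) the Top-B iterates satisfy $\|x_k-x^*\|^2\to1/\tau_k$ in probability.*

**Remark 3.4.** For random batches, $\theta=\phi$, we have $\mathbb EU_j^2=\phi L(\tau_j)$, and the recursion solves to

$$
\frac1{\tau_k}=\frac{1-\beta}{\big(1+\phi(1-\beta)/\beta\big)^k-\beta}.
$$

At $\phi=1$ this decays like $\beta^k$, the rate of HBM. Its exponent per $d$ row products increases to $1-\beta$ as $\phi\to0$. For large $\kappa$, the limiting error norm decays at rate $1-1/\sqrt\kappa$ or faster exactly when $\phi\ge\frac12+o(1)$.

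*Proof of Theorem 3.3.* (a) Fix $\delta>0$ and put $\sigma_j=(1+\delta)\tau_j$. Take $\phi_j=\phi$ in Lemma 3.2. By Brownian scaling, $F_j$ is the distribution function of $\sqrt{1+\delta}\,|X_j|$. By (2.2),

$$
m(F_j)=(1+\delta)L(\tau_j)=L(\sigma_j)+\delta\beta .\tag{3.2}
$$

For $j<k$ let $t_j$ be the clock when the batch vector $u_j$ is submitted, and let $t_k=t_{\rm end}$. Set $Q_{j+1}=Q_j+\mathbb Ru_j$ if $j<k$ and $t_j\le\sigma_j$, and $Q_{j+1}=Q_j$ otherwise. Then $Q_{j+1}$ is $\mathcal F_{\sigma_j}$-measurable, and $Q_j$ does not involve $\Omega_j$. So Lemma 3.2 applies.

Consider the event that $j$ is the first index with $t_j>\sigma_j$. On it, $t_{\rm end}>\sigma_j$ and $Q(\sigma_j)=Q_j$. Lemma 3.1 bounds $\frac1n\operatorname{dist}(Z(\sigma_j),Q_j)^2$ above by $L(\sigma_j)+o_P(1)$. Lemma 3.2 and (3.2) bound it below by $L(\sigma_j)+\delta\beta-o_P(1)$. The event therefore has vanishing probability.

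Hence $t_{\rm end}\le(1+\delta)\tau_k$ with high probability, and (2.4) gives (a).

(b) By induction, $x_j$ is the projection of $x^*$ onto $P=\operatorname{span}(w_0,\dots,w_{j-1})$, because

$$
w_j^{\mathsf T}(x^*-x_j)=u_j^{\mathsf T}A(x^*-x_j)=\|u_j\|^2 .
$$

So Top-B triggers only batch steps. After $j$ iterations its clock is $t_j=\|x_j-x^*\|^{-2}$, and $z_j=t_j(b-Ax_j)$. Rescale $u_j$ to be the restriction of $z_j$ to the batch.

Let the $i$th entries of $\bar z_j,\bar u_j\in\mathbb R^n$ be $X_j,U_j$, computed from $W=Z_i$ and $\iota_l=\mathbf 1\{i\in\Omega_l\}$. These entries are independent and identically distributed over $i$. Write $\approx$ for equality up to $o_P(\sqrt n)$ in norm. We prove by induction that

$$
t_j\to\tau_j,\qquad z_j\approx\bar z_j,\qquad u_l\approx\bar u_l\quad(l<j).
$$

This holds at $j=0$. Assume it holds at $j$. For each $\varepsilon>0$, only $o_P(n)$ entries of $z_j$ differ from those of $\bar z_j$ by more than $\varepsilon$. As $X_j$ has a positive density, the smallest selected magnitude tends to $c_j$, and the batch differs from the support of $\bar u_j$ in $o_P(n)$ places. Since $\mathbb EX_j^2<\infty$, it follows that $u_j\approx\bar u_j$.

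By the law of large numbers, the Gram matrix of $u_0,\dots,u_j$ divided by $n$ tends to the positive diagonal matrix with entries $\mathbb EU_l^2$. Hence $\Pi_Q^\perp u_j\approx u_j$, where $Q=\operatorname{span}(u_0,\dots,u_{j-1})$. Using $z_j\perp Q$ and $u_j^{\mathsf T}z_j=\|u_j\|^2$, we get $(q^{\mathsf T}z_j)\,q\approx u_j$. Lemma 2.1 now gives $t_{j+1}-t_j\to\beta^{-1}\mathbb EU_j^2$. Finally,

$$
z_{j+1}=z_j-(q^{\mathsf T}z_j)\,q+\Pi_{Q'}^\perp\big(Z(t_{j+1})-Z(t_j)\big).
$$

The projector removes a vector of norm $O_P(1)$ from the increment. Doob's inequality gives $Z(t_l)\approx Z(\tau_l)$ for $l=j,j+1$. Thus $z_{j+1}\approx\bar z_{j+1}$. ∎

### 3.1 The best rate per row product

We now take $\theta=1$. Batch sizes may be chosen adaptively, and the number of iterations may grow with $d$.

**Theorem 3.5.** *Let $\omega$ solve (1.1), and let Assumption 1.1 hold.*

*(a) For every $\omega'>\omega$ there is $c=c(\beta,\omega')>0$ such that any minibatch algorithm using at most $R=R(d)\ge1$ row products satisfies, with high probability,*

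$$
\|\hat x-x^*\|^2\ge c\,\exp(-\omega'R/d).
$$

*(b) For every $\omega'<\omega$ and every sufficiently small $\phi$, there is $C$ such that the limiting squared error of Top-B satisfies $1/\tau_k\le C\exp(-\omega'k\phi/\beta)$ for all $k$. Here $k\phi/\beta=\lim kB/d$.*

**Remark 3.6.** From (1.1), $\omega<6(1-\beta)/\beta$, and $\omega\sim6(1-\beta)$ as $\beta\to1$. This is the factor of six in Table 1. As $\beta\to0$, we have $\omega\sim2\log(1/\beta)$.

The proof uses the Ornstein–Uhlenbeck generator $\mathcal Lf=\frac12f''-\frac x2f'$. If $X$ is a Brownian motion, then $Y(s)=\mathrm e^{-s/2}X(\mathrm e^s)$ has this generator. Define

$$
T(x)=2\int_0^x\mathrm e^{y^2/2}\int_0^y\mathrm e^{-v^2/2}\,dv\,dy=\sum_{l\ge1}\frac{x^{2l}}{l\,(2l-1)!!}.
$$

Then $\mathcal LT=1$ and $\mathcal L(x^2)=1-x^2$. Equation (1.1) says that $T(\sqrt\omega)=\omega/\beta$.

*Proof of Theorem 3.5.* (a) Let $a=\sqrt\omega$ and $\lambda=T'(a)/(2a)$. Define $V(x)=\lambda x^2-T(x)$ for $|x|\le a$, and $V(x)=V(a)$ otherwise. Since $T'(x)/x$ is strictly increasing, $V$ is strictly increasing on $[0,a]$. Also $V'(a)=0$, so $V'$ is Lipschitz. We claim that

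$$
0\le V\le V(a)=\frac\omega\beta(\lambda\beta-1),\qquad\mathcal LV(x)\ge\lambda-1-\lambda x^2\quad(|x|\ne a).\tag{3.3}
$$

The last inequality is an equality for $|x|<a$. For $|x|>a$ it holds because $\lambda-1-\lambda a^2=\frac12V''(a^-)\le0$.

Fix $\omega''\in(\omega,\omega')$ and a large integer $\ell$. Put $\sigma_j=\mathrm e^{j/\ell}$ for $0\le j\le\ell^2$. For $i\ge1$, call the clock interval $(\mathrm e^{i\ell},\mathrm e^{(i+1)\ell}]$ the $i$th *window*. We bound the number of row products needed to cross it.

Apply Lemma 3.2 to the Brownian motion $\mathrm e^{-i\ell/2}Z(\mathrm e^{i\ell}\,\cdot)$ with $Q_{j+1}=Q(\mathrm e^{i\ell}\sigma_j)$. Take $I_0=\{1,\dots,n\}$. For $j\ge1$, let $I_j$ be the union of the batches submitted in $(\mathrm e^{i\ell}\sigma_{j-1},\mathrm e^{i\ell}\sigma_j]$. Put $\phi_j=|I_j|/n$.

For $t\ge\mathrm e^\ell$ we have $L(t)\le(1-\beta+1/\ell)t$. So Lemmas 3.1 and 3.2 show that, with probability $1-o(1)$ uniformly in $i$,

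$$
t_{\rm end}>\mathrm e^{(i+1)\ell}\quad\Longrightarrow\quad m(\hat F_j)\le(1-\beta+2/\ell)\,\sigma_j\ \text{ for all }j.\tag{3.4}
$$

Call the window *good* if this implication holds.

Fix any numbers $\phi_j$ for which the conclusion of (3.4) holds. On a separate probability space, let $X$ be a scalar Brownian motion that is reset to zero at time $\sigma_j$ when $|X|$ lies in the top $\phi_j$ fraction of its law. Just after that reset, $|X|$ has distribution function $\hat F_j$. Hence $Y(s)=\mathrm e^{-s/2}X(\mathrm e^s)$ satisfies $\mathbb EY(s)^2\le1-\beta+3/\ell$ on $[0,\ell]$.

Each reset lowers $V(Y)$ by at most $V(a)$. Itô's formula and (3.3) give

$$
V(a)\Big(1+\sum_{j\ge1}\phi_j\Big)\ge\int_0^\ell\mathbb E\,\mathcal LV(Y(s))\,ds\ge(\lambda\beta-1)\ell-3\lambda .
$$

Thus $\sum_{j\ge1}\phi_j\ge\beta\ell/\omega-C_\beta$, with $C_\beta$ depending only on $\beta$. Choose $\ell$ so large that, for all large $d$, crossing a good window costs at least $d\ell/\omega''$ row products.

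Let $N=\lceil\omega'R/(d\ell)\rceil$. By Markov's inequality, with high probability more than $N\omega''/\omega'$ of the windows $1,\dots,N$ are good. Crossing them all would cost more than $Nd\ell/\omega'\ge R$ row products. Therefore $t_{\rm end}\le\mathrm e^{(N+1)\ell}\le\mathrm e^{2\ell+\omega'R/d}$, and (2.4) gives (a).

(b) Now choose $0<a<\sqrt\omega$ with $\beta T(a)\ge\omega'$. Since $a^2/T(a)>\beta$, all small $\phi$ satisfy

$$
\beta\,\mathrm e^{\phi T(a)}\le a^2/T(a).\tag{3.5}
$$

Let $Y$ be the stationary process that has generator $\mathcal L$ and is reset to zero on reaching $\pm a$. By Dynkin's formula, a cycle between resets has mean length $T(a)$, and the integral of $1-Y^2$ over a cycle has mean $a^2$. So resets occur at rate $1/T(a)$, and $\mathbb EY^2=1-a^2/T(a)$.

The process $\Xi(t)=\sqrt t\,Y(\log t)$ is a Brownian motion with resets. Put $\sigma_j=\sigma_0\mathrm e^{j\phi T(a)}$, with $\sigma_0\in(0,1)$ to be chosen. Let $\Xi_j$ be driven by the same noise as $\Xi$, but with the resets after time $\sigma_j$ suppressed. The expected number of resets of $\Xi$ in $(\sigma_j,\sigma_{j+1}]$ is $\phi$, so

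$$
\mathbb P(\Xi_j\not\equiv\Xi_{j+1})\le\phi.\tag{3.6}
$$

We claim that $\tau_j\ge\sigma_j$ and that $|X_j-U_j|$ is stochastically smaller than $|\Xi_j(\tau_j)|$. Let $F_j$ be the distribution function of $|X_j|$, so that $|X_j-U_j|$ has distribution function $\min\{1,F_j+\phi\}$. As $\sigma_0\to0$, the distribution function of $|\Xi_0(1)|$ tends uniformly to $F_0$. So the claim holds at $j=0$ for small $\sigma_0$.

Assume it holds at $j$. By (2.3), $|X_{j+1}|$ is stochastically smaller than $|\Xi_j(\tau_{j+1})|$. Comparing second moments and using (2.2),

$$
\tau_{j+1}-\beta(\tau_{j+1}-1)\le\tau_{j+1}-\sigma_j\,a^2/T(a).
$$

With (3.5) this gives $\tau_{j+1}\ge\sigma_{j+1}$. By (3.6), the distribution function of $|\Xi_{j+1}(\tau_{j+1})|$ is at most $\min\{1,F_{j+1}+\phi\}$. This proves the claim, and hence $\tau_k\ge\sigma_0\mathrm e^{k\phi T(a)}\ge\sigma_0\mathrm e^{\omega'k\phi/\beta}$. ∎

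Part (a) can be restated as a necessary batch size. We allow a polynomial prefactor in $d$, because the bound of Bollapragada et al. (2022) has one.

**Corollary 3.7.** *Fix $\bar\kappa>1$, $\kappa\ge4\bar\kappa$ and $C>0$, and let $k=\lceil\log^2d\rceil$. There are random consistent systems with $\|x^*\|=1$, whose two condition numbers tend to $\bar\kappa$ and $\kappa$, with the following property. If a minibatch algorithm with batch size $B$ and $o(d)$ products achieves $\|x_k-x^*\|\le d^C(1-1/\sqrt\kappa)^k$ with probability at least $1/2$, then for all large $d$*

$$
B\ge\tfrac16\,(1-\bar\kappa^{-1/2})^2\;d\sqrt{\bar\kappa/\kappa}.
$$

*Proof.* Take $\beta=(1-\bar\kappa^{-1/2})^2$. Append to the Gaussian system one new unknown $y$ and the equation $\sqrt{\kappa n/\bar\kappa}\;y=0$. The condition numbers then have the stated limits. The new row is known in advance, so it does not help the algorithm.

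Theorem 3.5(a) with $R=kB$ gives $\omega'B/d\ge2/\sqrt\kappa-o(1)$ for every $\omega'>\omega$. By Remark 3.6, $\omega<12/(\beta\sqrt{\bar\kappa})$, and the claim follows. ∎

## 4 Numerical Values

Table 2 evaluates the exponents of Table 1 at three aspect ratios. The values come from the formulas; no simulations were run.

| $n/d$ | $\kappa$ | HBM | best random batches | best adaptive batches |
|---|---|---|---|---|
| 1.1 | 1762 | 0.087 | 0.091 | 0.556 |
| 2 | 34 | 0.347 | 0.500 | 3.50 |
| 10 | 3.7 | 0.230 | 0.900 | 9.17 |

*Table 2. Decrease in log squared error per $d$ row products.*

The last column relies on free residuals. This accounting is natural when $AA^{\mathsf T}$ is stored, because Top-B can then update its residual from $B$ columns of that matrix and the stored vectors $Aw_l$. With random batches, Top-B needs the residual only on the pool.

## 5 Conclusion

On Gaussian systems, the recursion (2.1) is the exact limit of minibatch methods, and greedy selection with orthogonalized gradients reaches it. For ill-conditioned systems, no change to the update rule lets random batches beat full-batch HBM in row products to leading order. Adaptive batches gain a factor of six and no more. Two questions remain open: whether a method with a fixed number of momentum vectors can attain the exponent $\omega$, and whether the same constants hold for other random matrix ensembles.
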